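\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\real}{{\mathbb R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Geometric Ergodicity for the Bayesian Fused, Group, and Sparse Group Lasso Gibbs Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vats (2017) proved that the three variable Gibbs samplers for the Bayesian fused lasso, group lasso, and sparse group lasso are geometrically ergodic for every model matrix, provided there are at least three observations. We give one short proof for all three samplers. The drift condition splits into scalar inequalities that can be added without tuning any constants, and the minorization condition follows from compactness without estimating any density. The same proof covers every penalty that is a norm of the form $\sum_j \|B_j\beta\|$, and it removes the condition on the sample size: the sampler is geometrically ergodic whenever the posterior exists.
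\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose a response $y \in \real^n$ is regressed on an $n \times p$ matrix $X$, where $p$ may exceed $n$. A common way to shrink the coefficient vector $\beta$ is to give it a Gaussian prior whose covariance depends on latent variables $\eta \in \real_+^s$, where $\real_+ = (0,\infty)$:
\begin{equation}
\label{eq:model}
\begin{aligned}
Y \mid \beta, \sigma^2 &\sim N_n(X\beta, \sigma^2 I_n), &\qquad \eta &\sim \pi(\eta),\\
\beta \mid \eta, \sigma^2 &\sim N_p(0, \sigma^2 \Sigma_\eta), & \pi(\sigma^2) &\propto (\sigma^2)^{-\alpha-1} e^{-\xi/\sigma^2}.
\end{aligned}
\end{equation}
Here $\alpha, \xi \geq 0$ are fixed. Examples are the Bayesian lasso \citep{park}, the Bayesian fused and group lassos \citep{kyung}, and the Bayesian sparse group lasso \citep{xu}. Their posteriors are explored by a Gibbs sampler that updates $\sigma^2$, $\eta$, and $\beta$ in turn. If this chain is geometrically ergodic, then the Monte Carlo average of any function with a finite posterior moment of order greater than two obeys a central limit theorem \citep{jones}.

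\citet{khare} proved geometric ergodicity for the Bayesian lasso, and \citet{pal} and \citet{roy} treated other shrinkage priors. \citet{vats} extended the method of \citet{khare} to the fused, group, and sparse group lassos, for $n \geq 3$ and arbitrary $p$ and $X$. That proof, the only one we know for these three samplers, uses five lemmas and then a drift calculation and a minorization calculation for each model. Later, \citet{rskz} and \citet{jin} analyzed two block samplers that draw $(\beta,\sigma^2)$ jointly. These are different chains, and geometric ergodicity need not pass from a blocked sampler to an unblocked one \citep{mak}. Many of the two block operators are trace class, whereas the three block operators considered by \citet{jin} are not even Hilbert--Schmidt.

We prove the three theorems of \citet{vats} together. Let $R$ be the penalized sum of squares that appears in the full conditional of $\sigma^2$, and let a subscript $0$ mark the current state. The proof consists of three observations.
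\begin{enumerate}
\item One iteration multiplies $R$ by a ratio of independent chi-squared variables and adds a bounded amount.
\item Each latent variable satisfies its own \emph{sublinear} drift inequality: its next value has mean at most $1 + \sqrt{\nu\eta_{0,j}}$, with $\nu$ a constant. This holds because $R$ is at least as large as any one of its terms. The way the penalty terms overlap therefore never enters. Neither do the group sizes and ratios of tuning parameters that are balanced, model by model, in the earlier proof.
\item The transition density sees the current state only through $(\beta_0,R_0)$. The sublevel sets of the drift function are not compact, but on each of them this pair stays in a compact set. This replaces the earlier lower bounds on the Inverse-Gaussian densities, on the Inverse-Gamma density, and on $R$.
\end{enumerate}

The drift and minorization strategy and the shape of the drift function are those of \citet{khare} and \citet{vats}. The first observation adapts the analysis of regression with a fixed Gaussian prior by \citet{raj}. Obtaining small sets from continuity and compactness is classical \citep[Chapter 6]{meyn}. Fractional powers in drift functions, which we need only for $n \leq 2$, are also familiar; see, for example, \citet{pal}.

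Section~\ref{sec:background} states the one result from Markov chain theory that we use. Section~\ref{sec:general} gives a general model and the main theorem, Section~\ref{sec:three} specializes them to the three lassos, and Section~\ref{sec:discussion} is a brief discussion. The proof is in Appendix~\ref{sec:proof}.

\section{Markov Chain Background}
\label{sec:background}

Let $P$ be a Markov kernel on a measurable space $\X$, with $t$-step kernel $P^t$. The chain is \emph{geometrically ergodic}, with invariant distribution $F$, if there are $\rho < 1$ and a finite function $M$ such that
\begin{equation}
\label{eq:ge}
\|P^t(x_0,\cdot) - F\|_{TV} \leq M(x_0)\,\rho^t \qquad \text{for all } x_0 \in \X \text{ and } t \geq 1.
\end{equation}
Write $x$ for the state that follows $x_0$. A measurable function $V : \X \to [0,\infty)$ satisfies a \emph{drift condition} if, for some $\phi \in (0,1)$ and $L \in [0,\infty)$,
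\begin{equation}
\label{eq:drift}
\E[V(x) \mid x_0] \leq \phi V(x_0) + L \qquad \text{for all } x_0 \in \X.
\end{equation}
A \emph{minorization condition} holds on $C_d = \{V \leq d\}$ if, for some $\epsilon > 0$ and some probability measure $Q$,
\begin{equation}
\label{eq:minor}
P(x_0,\cdot) \geq \epsilon\, Q(\cdot) \qquad \text{for all } x_0 \in C_d.
\end{equation}
Like the earlier proofs, ours ends with the following standard criterion, in the form given by \citet[Theorem 1.2]{hairer}.

\begin{theorem}[Harris' theorem]
\label{thm:harris}
Suppose that \eqref{eq:drift} holds, and that \eqref{eq:minor} holds for some $d > 2L/(1-\phi)$. Then $P$ has a unique invariant probability measure, and \eqref{eq:ge} holds for this measure with $M$ a constant multiple of $1+V$.
\end{theorem}

\section{Bayesian Lasso with a Sum of Norms}
\label{sec:general}

Let $\|\cdot\|$ be the Euclidean norm. Let $B_1,\dots,B_s$ be matrices with $p$ columns such that $\sum_j B_j^TB_j$ is positive definite. In \eqref{eq:model}, take
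\begin{equation}
\label{eq:prior}
\Sigma_\eta^{-1} = \sum_{j=1}^s \frac{B_j^TB_j}{\eta_j}, \qquad
\pi(\eta) \propto \det(\Sigma_\eta)^{1/2} \prod_{j=1}^s \eta_j^{-1/2} e^{-\eta_j/2}.
\end{equation}
Tuning parameters are absorbed into the $B_j$. For $u \geq 0$, define
\begin{equation}
\label{eq:h}
h(z \mid u) = \frac{1}{\sqrt{2\pi z}} \exp\left\{ u - \frac z2 - \frac{u^2}{2z} \right\}, \qquad z > 0.
\end{equation}
This is a probability density with mean $1+u$. Indeed, for $u>0$ it is the density of the reciprocal of an Inverse-Gaussian$(1/u,1)$ variable, and the reciprocal of an Inverse-Gaussian variable with mean $a$ and shape $b$ has mean $1/a+1/b$. For $u=0$ it is the $\chi^2_1$ density.

Integrating out $\eta$ with \eqref{eq:h} gives $\pi(\beta \mid \sigma^2) \propto \exp\{-\sum_j \|B_j\beta\|/\sigma\}$, so the model corresponds to the penalty $\sum_j\|B_j\beta\|$. This function of $\beta$ is integrable, so by Tonelli's theorem $\pi(\eta)$ is proper.

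Put $\nu = n+p+2\alpha$ and
\begin{equation}
\label{eq:R}
R(\beta,\eta) = \|y - X\beta\|^2 + \sum_{j=1}^s \frac{\|B_j\beta\|^2}{\eta_j} + 2\xi, \qquad c = R(0,\eta) = \|y\|^2 + 2\xi.
\end{equation}
The unnormalized posterior density of $x = (\beta,\eta,\sigma^2)$ on $\X = \real^p \times \real_+^s \times \real_+$ is
\begin{equation}
\label{eq:posterior}
\tilde f(x) = (\sigma^2)^{-\nu/2-1} \exp\left\{ -\frac{R(\beta,\eta)}{2\sigma^2} \right\} \prod_{j=1}^s \eta_j^{-1/2} e^{-\eta_j/2}.
\end{equation}
If $c=0$, that is, if $y=0$ and $\xi=0$, then $\int \tilde f\, d\beta$ is a positive function of $\eta$ times a power of $\sigma^2$. This is not integrable, so there is no posterior to sample. We therefore assume $c>0$, as is implicit in \citet{vats}. Then $R$ is strictly positive: it equals $c$ when $\beta=0$, and otherwise some $B_j\beta$ is nonzero.

\subsection{Gibbs Sampler for the Sum of Norms Model}

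Let $A_\eta = X^TX + \Sigma_\eta^{-1}$ and $\hat\beta_\eta = A_\eta^{-1}X^Ty$. The full conditionals can be read from \eqref{eq:posterior}. From the state $x_0 = (\beta_0,\eta_0,\sigma_0^2)$, with $R_0 = R(\beta_0,\eta_0)$, the sampler moves to $x = (\beta,\eta,\sigma^2)$ in three steps.

\medskip
\hrule
\begin{enumerate}
\item Generate $\sigma^2 \sim \text{Inverse-Gamma}(\nu/2,\, R_0/2)$.
\item Generate $\eta_j \sim h\big(\cdot \,\big|\, \|B_j\beta_0\|/\sigma\big)$ independently for $j=1,\dots,s$.
\item Generate $\beta \sim N_p(\hat\beta_\eta,\, \sigma^2 A_\eta^{-1})$.
\end{enumerate}
\hrule
\medskip

Fix $\kappa \in (0,1]$ with $\kappa < n/2+\alpha$. When $n \geq 3$ one can take $\kappa=1$, and $\kappa=1/4$ is always allowed. The drift function is
\begin{equation}
\label{eq:V}
V(x) = R(\beta,\eta)^\kappa + \sum_{j=1}^s \eta_j.
\end{equation}

\begin{theorem}
\label{thm:main}
Let $n,p \geq 1$, let $X$ be any $n\times p$ matrix, and suppose $c>0$. Then the posterior $F$ is proper and the Gibbs sampler is geometrically ergodic. In \eqref{eq:ge}, $M$ can be taken to be a constant multiple of $1+V$.
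\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{sec:proof}.
\end{proof}

\begin{remark}
For $\kappa=1$ the proof gives the drift rate
\[
\phi = \frac{p}{n+p+2\alpha-2},
\]
whatever the penalty. The drift rates in \citet{vats} are maxima of this number and further terms, such as $1/2$ for the fused and group lassos. The further terms are thus unnecessary.
\end{remark}

\begin{remark}
The proof applies equally to $R^\kappa + w\sum_j\eta_j$ for any $w>0$. With $\kappa=1$ and $w=1/4$, this is the drift function of \citet{vats} in each of the three models, up to the additive constant $2\xi$. Its infimum over $\eta$ is $\|y-X\beta\|^2 + \sum_j\|B_j\beta\| + 2\xi$, approached as $\eta_j \to 2\|B_j\beta\|$. This recovers that paper's recommendation to start the chain at the frequentist penalized estimate.
\end{remark}

\section{Bayesian Fused, Group, and Sparse Group Lassos}
\label{sec:three}

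For the two grouped models, split $\beta$ into blocks $\beta_{G_1},\dots,\beta_{G_K}$ of sizes $m_1,\dots,m_K$. Each of the three models in \citet{vats} has latent variances $v_j$. To each $v_j$ belong a linear map $D_j$ and a tuning parameter $\ell_j>0$, as in the following table.

\begin{center}
\begin{tabular}{lllll}
\hline
Model & $v_j$ & $D_j\beta$ & $\ell_j$ & Range\\
\hline
Fused lasso & $\tau_i^2$ & $\beta_i$ & $\lambda_1$ & $1 \leq i \leq p$\\
 & $w_i^2$ & $\beta_{i+1}-\beta_i$ & $\lambda_2$ & $1 \leq i \leq p-1$\\
Group lasso & $\tau_k^2$ & $\beta_{G_k}$ & $\lambda$ & $1 \leq k \leq K$\\
Sparse group lasso & $\tau_k^2$ & $\beta_{G_k}$ & $\lambda_1$ & $1 \leq k \leq K$\\
 & $\gamma_i^2$ & $\beta_i$ & $\lambda_2$ & $1 \leq i \leq p$\\
\hline
\end{tabular}
\end{center}

In every case $\beta \mid v,\sigma^2 \sim N_p(0,\sigma^2\Sigma)$, where
\[
\beta^T\Sigma^{-1}\beta = \sum_j \frac{\|D_j\beta\|^2}{v_j}
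\qquad\text{and}\qquad
\pi(v) \propto \det(\Sigma)^{1/2}\prod_j v_j^{-1/2}e^{-\ell_j^2v_j/2}.
\]
The fused and sparse group priors are defined in this form.\footnote{The fused lasso prior is printed in \citet{vats} with $\lambda_1,\lambda_2$ in the exponents, while the full conditionals given there correspond to $\lambda_1^2,\lambda_2^2$. We follow the full conditionals. Since the tuning parameters are arbitrary, both readings are covered.} For the group lasso, $\det(\Sigma) = \prod_k(\tau_k^2)^{m_k}$, so $\pi(v)$ is the usual product of Gamma$((m_k+1)/2,\lambda^2/2)$ densities. The samplers draw $\sigma^2$, $v$, and $\beta$ from their full conditionals, in that order.

\begin{corollary}
Suppose $y \neq 0$ or $\xi>0$. For all $n$, $p$, and $X$, and all positive tuning parameters, the Gibbs samplers for the Bayesian fused lasso, group lasso, and sparse group lasso are geometrically ergodic.
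\end{corollary}

\begin{proof}
Set $B_j = \ell_jD_j$ and $\eta_j = \ell_j^2v_j$. Every coordinate of $\beta$ is a coordinate of some $D_j\beta$, so $\sum_jB_j^TB_j$ is positive definite. This rescaling of the latent variables turns the prior into \eqref{eq:prior} and the sampler into that of Section~\ref{sec:general}. It preserves total variation distances, so Theorem~\ref{thm:main} applies.
\end{proof}

The case $n \geq 3$ of the corollary is Theorems 1, 2, and 3 of \citet{vats}.

\section{Discussion}
\label{sec:discussion}

The structure of the penalty plays no part in the geometric ergodicity of these samplers. Theorem~\ref{thm:main} therefore also covers the ordinary Bayesian lasso, the group lasso with overlapping groups that cover all coordinates, and the fused lasso with differences taken along the edges of any graph.

The compactness argument does not give a formula for $\epsilon$, as the calculations in \citet{vats} do. Geometric ergodicity and the central limit theorem do not require one, but a numerical bound on $\rho$ would. For the Bayesian lasso, \citet{raj} showed that the bound obtained from such a formula tends to one exponentially fast in $n$ and in $p$, so useful numerical bounds are likely to need other methods.

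\appendix

\section{Proof of Geometric Ergodicity}
\label{sec:proof}

Throughout, $x_0$ is the current state, $x$ is the next state, and expectations are conditional on $x_0$. We write $\chi^2_\nu$ for the Gamma distribution with shape $\nu/2$ and rate $1/2$.

\subsection{Drift Condition}

Define
\[
U = \frac{R_0}{\sigma^2}, \qquad Z = \frac{(\beta-\hat\beta_\eta)^TA_\eta(\beta-\hat\beta_\eta)}{\sigma^2}.
\]
By Step 1, $U \sim \chi^2_\nu$. By Step 3, $Z \sim \chi^2_p$ given $(\sigma^2,\eta)$, so $Z$ is independent of $U$. The quadratic function $R(\cdot,\eta)$ is minimized at $\hat\beta_\eta$, and its minimum is at most $R(0,\eta)=c$. Hence
\[
R(\beta,\eta) = R(\hat\beta_\eta,\eta) + \sigma^2Z \leq c + R_0\,\frac ZU.
\]
Since $z \mapsto z^\kappa$ is increasing and subadditive,
\begin{equation}
\label{eq:driftR}
\E[R(\beta,\eta)^\kappa] \leq \phi R_0^\kappa + c^\kappa, \qquad \text{where } \phi = \E[(Z/U)^\kappa].
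\end{equation}
If $n \geq 3$ and $\kappa=1$, then $\phi = p/(\nu-2) < 1$. In general, the function
\[
a \mapsto \E[(Z/U)^a] = \frac{\Gamma(p/2+a)\,\Gamma(\nu/2-a)}{\Gamma(p/2)\,\Gamma(\nu/2)}, \qquad 0 \leq a < \nu/2,
\]
is strictly convex, and it equals one at $a=0$ and at $a=(\nu-p)/2=n/2+\alpha$. As $\kappa$ lies strictly between these two points, $0<\phi<1$.

Next, keeping a single term of \eqref{eq:R} gives $\|B_j\beta_0\|^2 \leq \eta_{0,j}R_0$, that is, $\|B_j\beta_0\|/\sigma \leq \sqrt{\eta_{0,j}U}$. By Step 2, the bound $\E\sqrt U \leq \sqrt\nu$, and the arithmetic--geometric mean inequality,
\begin{equation}
\label{eq:drifteta}
\E[\eta_j] = 1 + \E\left[\frac{\|B_j\beta_0\|}{\sigma}\right] \leq 1 + \sqrt{\nu\,\eta_{0,j}} \leq \phi\,\eta_{0,j} + 1 + \frac{\nu}{4\phi}.
\end{equation}
Adding \eqref{eq:driftR} and the $s$ inequalities \eqref{eq:drifteta} gives \eqref{eq:drift} with $L = c^\kappa + s + s\nu/(4\phi)$.

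\subsection{Minorization}

Choose $d > 2L/(1-\phi)$ large enough that $C_d$ is nonempty. By Steps 1--3, the transition density from $x_0$ to $x$ is $k(x \mid \beta_0,R_0)$, where
\[
k(x \mid b,r) = \frac{(r/2)^{\nu/2}\,e^{-r/(2\sigma^2)}}{\Gamma(\nu/2)\,(\sigma^2)^{\nu/2+1}}
\left[\,\prod_{j=1}^s h\big(\eta_j \,\big|\, \|B_jb\|/\sigma\big)\right] f(\beta \mid \eta,\sigma^2,y)
\]
and the last factor is the normal density of Step 3. The function $k$ is positive and continuous in $(x,b,r) \in \X\times\real^p\times\real_+$.

If $x_0 \in C_d$, then $R_0 \leq d^{1/\kappa}$ and $\eta_{0,j} \leq d$ for all $j$. Since $R$ is nonincreasing in each $\eta_j$, the pair $(\beta_0,R_0)$ lies in
\[
S = \left\{ (b,r) \in \real^p\times\real \;:\; R\big(b,(d,\dots,d)\big) \leq r \leq d^{1/\kappa} \right\}.
\]
The function $b \mapsto R(b,(d,\dots,d))$ is continuous and strictly positive. It tends to infinity with $\|b\|$, because $\sum_jB_j^TB_j$ is positive definite. So $S$ is closed and bounded in $\real^{p+1}$, and $r>0$ at each of its points. Thus $S$ is a compact subset of $\real^p\times\real_+$, and
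\[
q(x) = \min_{(b,r) \in S} k(x \mid b,r) > 0 \qquad \text{for every } x \in \X.
\]
As an infimum of continuous functions, $q$ is upper semicontinuous and hence measurable. It lies below the transition density from every $x_0 \in C_d$. Therefore \eqref{eq:minor} holds with $\epsilon = \int q(x)\,dx \in (0,1]$ and $Q(dx) = q(x)\,dx/\epsilon$.

\subsection{Invariant Distribution}

Theorem~\ref{thm:harris} now gives \eqref{eq:ge}, with $M$ proportional to $1+V$, for the unique invariant probability measure $F^*$. It remains to check that the posterior is proper and equals $F^*$.

Let $\mu(dx) = \tilde f(x)\,dx$. Each step of the sampler redraws one block from the normalized section of $\tilde f$ with the other blocks fixed. By Tonelli's theorem, each step therefore preserves $\mu$, whether or not $\mu$ is finite. Take a compact set $H \subset \X$ with $F^*(H)>0$. By Fatou's lemma and the continuity of $\tilde f$,
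\[
\mu(\X)\,F^*(H) \leq \liminf_{t\to\infty} \int P^t(x_0,H)\,\mu(dx_0) = \mu(H) < \infty.
\]
So the posterior $F = \mu/\mu(\X)$ is an invariant probability measure, and $F=F^*$ by uniqueness. This proves Theorem~\ref{thm:main}. \qed

\end{document}
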